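# Policy Regret without Knowing the Memory: An Optimal Black-Box Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in environments that need $m$ rounds to forget the learner's past actions. Examples are bounded-memory adversaries and time-varying Markov systems. Arora, Dekel and Tewari (2012) showed that batching turns any algorithm with regret $O(T^q)$ into one with policy regret $O(m^{(1-q)/(2-q)}T^{1/(2-q)})$, provided that $m$ is known. When $m$ is unknown, their bound is linear in $m$. We determine, up to logarithmic factors, what a reduction can achieve without this knowledge. For every $q\in[1/2,1)$ and every budget $B\ge T^q$, we give a black-box reduction with policy regret

$$\tilde O\big(B+m^{(1-q)/(2-q)}\,T^{1/(2-q)}+T(m/B)^{(1-q)/q}\big)$$

for all $m$ simultaneously, and we prove a matching lower bound. The action set, the loss class and the side information are arbitrary. It follows that the known-memory rate is attainable for all $1\le m\le\sqrt T$ and, in general, no further, whatever the value of $q$. For bandit convex optimization, the unknown-memory bound improves from $\tilde O(mT^{2/3})$ to $\tilde O(m^{1/3}T^{2/3}+mT^{1/3})$.

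## 1 Introduction

A price, a dose or a control policy keeps affecting a system after it has been changed. A learner who wants to know the value of an action must hold it until earlier actions have worn off. The appropriate performance measure is *policy regret*, which compares the learner's loss with the loss it would have suffered by holding the best action from the start. The time $m$ that the system needs to forget is its memory or, for a Markov system, essentially its mixing time. The learner rarely knows it.

The general tool for this setting is the batching reduction of Arora, Dekel and Tewari [3]. It takes an algorithm for the memoryless problem and repeats each of its actions $b$ times. If the algorithm has regret $V(n)$ in $n$ rounds, the policy regret is $O(bV(T/b)+mT/b)$. For $V(n)=\sqrt n$, tuning $b$ to $m$ gives $m^{1/3}T^{2/3}$. Fixing $b$ in advance gives $mT^{2/3}$, which is vacuous once $m\ge T^{1/3}$. Later bounds for unknown memory are also linear in $m$ [23, 24]. To our knowledge, it has remained open whether a general reduction must pay this polynomial price.

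| Method | Needs $m$ | Policy regret for $V(n)=n^q$ | Convex bandits |
|---|---|---|---|
| Tuned batching [3] | Yes | $R^\star_m:=m^{\frac{1-q}{2-q}}T^{\frac1{2-q}}$ | $m^{1/3}T^{2/3}$ |
| Fixed batching [3, 23] | No | $mR_1^\star$ | $mT^{2/3}$ |
| **This work, upper bound** | **No** | $R^\star_m+T(m/R_1^\star)^{\frac{1-q}{q}}$ | $m^{1/3}T^{2/3}+mT^{1/3}$ |
| **This work, lower bound** | **No** | the same, in the worst case | $mT^{1/3}$ |

*Table 1: Rates for $m\ge1$, capped at $T$, with logarithmic factors and dimension dependence omitted. The lower bounds apply to every algorithm with regret $\tilde O(R_1^\star)$ at $m=1$.*

Three obstacles stand in the way of a better reduction. First, a black box gives no estimate of the best action's loss, so the learner cannot test its own regret. Second, copies of the algorithm with different batch lengths must share one trajectory, although they commit for very different durations. Third, the first $m$ rounds of every batch are biased. In a nonstationary environment they cannot simply be discarded, because the best action may gain its whole advantage in those rounds.

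Our reduction, LEDGER, keeps a second set of losses, which we call *reports*. The reports have low regret whatever the memory is. The difference between true and reported loss is observable, and it is unlikely to become large unless the memory is long enough to justify a larger regret budget. Our contributions are as follows.

- **A black-box reduction for unknown memory.** Theorem 1 applies to any problem in which the learner observes its own loss and has a no-regret algorithm with a rate $n^q$. It covers linear, convex and Lipschitz bandits, and policy selection in time-varying partially observed Markov systems with unknown mixing time.
- **Matching lower bounds.** Theorem 3 shows that the bound is optimal up to logarithmic factors for every $q$. Theorem 2 shows that the price of adaptation must be paid in convex and Lipschitz bandits in particular.
- **A threshold that does not depend on $q$.** Adaptation costs only logarithmic factors up to $m=\sqrt T$, and a polynomial factor beyond it.

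## 2 Related works

**Policy regret.** Learning in reactive environments was studied by de Farias and Megiddo [10]. Policy regret and the batching reduction are due to [3], where it is also observed that knowing $m$ reduces the linear dependence on it. For finitely many arms and constant memory, the rate $T^{2/3}$ is optimal [9, 11]. Wang, Wang and Huang [24] and Wan, Sun and Zhang [23] use batching for unknown delays and memory. The latter obtain $\tilde O(m\,d^{19/3}T^{2/3})$ for $d$-dimensional convex bandits. Faster rates are possible when the environment's response is time-invariant [2, 19], or when past actions combine additively with a known delay bound [8]. We assume neither.

**Combining bandit algorithms.** CORRAL [1] runs a log-barrier master over several base algorithms. It offsets the regret of rarely chosen bases with a negative term in the master's bound, and [14] obtains such a term by biasing the losses. Jin et al. [16] keep one copy of a base algorithm for each dyadic range of its selection probability. We borrow the log-barrier geometry and the dyadic copies. In place of the negative term, every copy begins with a fixed number of idle visits, which lets us stack masters without multiplying their overheads. Trade-offs between regret guarantees on different instances appear in [15, 18, 20], and Theorem 2 follows the change-of-measure pattern of [15, 18].

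**Randomized run lengths.** Geometric randomization with inverse-probability weights removes truncation bias in Monte Carlo estimation [21]. It has been used to avoid knowledge of the mixing time in optimization and reinforcement learning with time-homogeneous dynamics [13, 22]. Random batch endpoints appear in [8, 12]. We apply geometric randomization to the *starting time* of a run, which removes the burn-in bias without any stationarity.

## 3 Problem setup

Let $\mathcal X$ be a set of actions. In round $t=1,\dots,T$, the learner chooses $x_t\in\mathcal X$ and observes an *outcome* $(X_t,O_t)$. Here $X_t\in[0,1]$ is its loss and $O_t$ is arbitrary side information. An *environment* specifies the law of each outcome given the current action and all earlier actions and outcomes. All spaces are standard Borel, and $T$ is known.

Let $e_t(x)$ be the law of the outcome of round $t$ when $x$ is played in every round. Let $\ell_t(x)$ be the mean loss under $e_t(x)$. The policy regret is

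$$\mathrm{Reg}:=\mathbb E\sum_{t=1}^TX_t-\inf_{x\in\mathcal X}\sum_{t=1}^T\ell_t(x).$$

**Definition 1 (Memory).** The environment has memory $m\ge0$ if the following holds for every $s\ge0$, every history up to round $s$, every action $x$ and every $t>s+m$. When $x$ is played in rounds $s+1,\dots,t$, the law of $(X_t,O_t)$ given that history is within total variation distance $T^{-2}$ of $e_t(x)$.

**Remark 1.** An $m$-memory-bounded adversary [3] fixes functions $f_t$ in advance and sets $X_t=f_t(x_{t-m},\dots,x_t)$. It has memory $m$.

Next, consider a hidden state that moves by time-varying kernels $P_t^{x_t}$, with outcomes drawn from a law that depends on the time, the state and the action. Suppose that every product $P^x_{s+1}\cdots P^x_{s+\tau}$ contracts total variation by a factor $1/2$. This environment has memory $\tau\lceil2\log_2T\rceil$.

The structure of the problem is described by a class $\mathcal E$ of maps from actions to outcome laws.

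**Assumption 1.** $e_t\in\mathcal E$ for every $t$.

In the *memoryless game*, at each step $s$ an adversary either stops or picks $e^{(s)}\in\mathcal E$, whose mean loss we denote by $\ell^{(s)}$. The adversary may randomize and may use all earlier actions and outcomes. The algorithm draws $x_s$ from a distribution determined by the earlier actions and outcomes, and receives an outcome drawn from $e^{(s)}(x_s)$.

**Assumption 2 (Base algorithm).** There are $q\in[1/2,1)$ and $N\in[1,T]$ with the following property. For every $n\le T$, we are given an algorithm $\mathcal A_n$ such that, for every $x\in\mathcal X$ and every adversary that plays at most $n$ steps,

$$\mathbb E\sum_s\big(\ell^{(s)}(x_s)-\ell^{(s)}(x)\big)\le V(n):=N^{1-q}n^q .$$

**Remark 2.** This is the usual pseudo-regret guarantee against an adaptive adversary. Allowing the adversary to stop changes nothing if $\mathcal E$ contains a constant loss. Standard examples are:

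- $K$ actions: $q=1/2$ and $N=O(K)$ [4, 5].
- Linear bandits in $\mathbb R^d$: $q=1/2$ and $N=\tilde O(d^3)$ [6].
- Convex bandits in $\mathbb R^d$: $q=1/2$ and $N=\mathrm{poly}(d,\log T)$ [7].
- Lipschitz bandits on $[0,1]^d$, by discretization as in [17]: $q=\frac{d+1}{d+2}$ and $N=O_d(\log T)$.

We write

$$\alpha:=\frac{1-q}{q}\in(0,1],\qquad R^\star_m:=T\Big(\frac{mN}{T}\Big)^{\frac{1-q}{2-q}},\qquad \Lambda:=\lceil\log_2T\rceil+9,\qquad\kappa:=3\Lambda .$$

For $m\ge1$, $R_m^\star$ is the rate of batching tuned to $m$.

## 4 Algorithm

LEDGER takes a budget $B\ge V(T)$ and runs in phases with budgets $M=B,2B,4B,\dots$. Each phase starts afresh. We describe one phase and number its rounds from $1$. Pseudocode is in Appendix A.

Set

$$D:=\frac MN\Big(\frac MT\Big)^{1/\alpha}=\frac TN\Big(\frac MT\Big)^{\frac1{1-q}}\ge1,\qquad L_j:=\kappa^j\lfloor D\rfloor .$$

Let $J$ be the largest $j\ge1$ with $NL_j\le M/100$. If there is no such $j$, the learner plays arbitrarily until the horizon. Otherwise $100\le M<T$ and $J\le\Lambda$. For $1\le j\le J$, define

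$$A_j:=\Big\lceil\frac{4\Lambda M}{L_j}\Big\rceil,\qquad n_j:=\Big\lceil N\Big(\frac M{NL_j}\Big)^{1/q}\Big\rceil,\qquad h_j:=\frac{2L_j^2}{M},\qquad g_j:=\frac{500L_j^2}{M}.$$

Since $L_j\ge D$, we have $n_j\le\lceil T/D\rceil\le T$. Rounds beyond the horizon are *virtual*, and we set $X_t=0$ and $\ell_t\equiv0$ there.

**Random nested slots.** For $1\le j\le J$ and $b\ge1$, draw independent *offsets* $U_{j,b}\in\{0,\dots,\Lambda\}$ with

$$\mathbb P(U_{j,b}\le u)=2^{u-\Lambda},$$

and set $U_{j,0}=0$. Define

$$t_0(b):=bL_0,\qquad t_j(b):=t_{j-1}(\kappa b+U_{j,b}).$$

The level-$j$ *slot* with index $b\ge0$ is the set of rounds in $(t_j(b),t_j(b+1)]$. For $j\ge1$, it is a union of consecutive level-$(j-1)$ slots, which we call its *children*. A round $t$ of this slot that lies in the child with index $\kappa b+u$ receives the weight

$$\omega^j_t:=\begin{cases}0&\text{if }u=U_{j,b},\\ 2&\text{if }U_{j,b}<u\le\Lambda,\\ 1&\text{if }u>\Lambda.\end{cases}\tag{1}$$

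The first child serves as burn-in. The doubled weights make up for it in expectation.

**Units and idle visits.** Slots are handled by *units* of two types, *routers* and *workers*. Each time a unit is handed a slot $v$, it is also handed a number $w\in(0,1]$, and it returns a report $y_v$. We call this a *visit*. Put

$$k:=\lceil\log_2(1/w)\rceil,\qquad\theta:=2^{-k}/w\in(1/2,1].$$

There is a separate unit for each combination of type, level $j$, parity of the slot index, and $k$. A slot is *reached with weight $w$* when it is handed, with $w$, to the appropriate router if $j\ge2$, or to the appropriate worker if $j=1$. Every level-$J$ slot is reached with weight $1$.

The first $A_j$ visits to each level-$j$ unit are *idle*. The unit plays a fixed arbitrary action throughout $v$ and reports $y_v=-|v|$. All later visits are *active*.

**Workers.** A level-$j$ worker holds a copy of $\mathcal A_{n_j}$, which it restarts after every $n_j$ steps. On an active visit, it draws an action $x_v$ from the copy's current distribution, plays it throughout $v$, and reports

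$$y_v:=\sum_{t\in v}\omega_t^jX_t+h_j.\tag{2}$$

It then selects at most one round of $v$, choosing $t$ with probability $\theta\omega^j_t/(3L_j)$. If a non-virtual round $t$ is selected, the action $x_v$ and the outcome $(X_t,O_t)$ are fed to the copy as one step. Otherwise the copy is unchanged.

**Routers.** A level-$j$ router holds a real number $s$, initially $0$. Let

$$F(s):=\max\{s,0\}-\tfrac12\ln(1+|s|).$$

On an active visit, the router sets $\pi:=F'(s)\in(0,1)$ and draws $\xi\sim\mathrm{Bernoulli}(\pi)$.

- If $\xi=1$, it hands $v$ with the number $w\pi$ to the appropriate level-$j$ worker, and $y_v$ is that worker's report.
- If $\xi=0$, the children of $v$ are reached in order with weight $w(1-\pi)$, and $y_v$ is the sum of their reports.

At the end of $v$, the router updates

$$z:=\theta y_v,\qquad z^1:=\frac{\xi z}{\pi},\qquad z^0:=\frac{(1-\xi)z}{1-\pi},\qquad s\leftarrow s+\frac{z^0-z^1-g_j}{M}.\tag{3}$$

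**The stopping test.** After each level-$J$ slot, the learner computes the *deficit*. This is the total loss incurred in the phase minus the sum of the level-$J$ reports. If the deficit exceeds $120\Lambda^3M$, the phase ends and $M$ is doubled.

**Remark 3.** No parameter depends on $m$. The base algorithm is used only by sampling from its current distribution and by feeding it outcomes.

## 5 Main results

**Theorem 1 (Policy regret with unknown memory).** Let Assumptions 1 and 2 hold, and let $B\ge V(T)$. There is an absolute constant $C$ such that, for every $m\ge0$ and every environment with memory $m$, LEDGER satisfies

$$\mathrm{Reg}\le C\Lambda^3\Big(B+R_m^\star+T\Big(\frac{mN}{B}\Big)^{\alpha}\Big).$$

Our lower bounds already hold for deterministic losses from a class $\mathcal L\subseteq[0,1]^{\mathcal X}$, with no side information. For a given learner, let $r(m)$ be its worst regret over $m$-memory-bounded adversaries with $\ell_t\in\mathcal L$ for all $t$.

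We say that $\mathcal L$ *contains $K$ bumps of height $\Delta_0$* if there are functions $\phi_1,\dots,\phi_K:\mathcal X\to[0,1]$ such that:

- $\Phi:=\sum_i\phi_i$ is at most $1$ and vanishes at some action;
- each $\phi_i$ equals $1$ at some action;
- $\mathcal L$ contains every $[0,1]$-valued function $c+\sum_i\delta_i\phi_i$ with $c\in\mathbb R$ and $|\delta_i|\le\Delta_0$.

**Theorem 2 (Price of adaptation).** Suppose that $\mathcal L$ contains $K\ge1$ bumps of height $\Delta_0\in(0,1/8]$, and let $1\le m\le T/8$. For an absolute constant $c>0$, every learner satisfies

$$r(m)\ge c\,T\min\Big\{\Delta_0,\frac{mK}{r(0)}\Big\}.$$

**Theorem 3 (Optimality of the reduction).** For every $q\in[1/2,1)$ and every integer $N\ge2$, there is a class $\mathcal L$ with the following two properties.

1. The guarantee in Assumption 2 is attainable with $O(V(n))$ in place of $V(n)$.
2. For every learner and every $1\le m\le T/(8N)$, writing $B:=r(0)$, we have

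$$r(m)\ge\frac{c}{\log T}\min\Big\{T,\ B+R_m^\star+T\Big(\frac{mN}B\Big)^\alpha\Big\},$$

where $c>0$ is an absolute constant.

**Remark 4 (The $\sqrt T$ threshold).** Take $B=R_1^\star$ and put $u=N/T$. The inequality $T(mN/B)^\alpha\le R_m^\star$ is equivalent to $m^{2-q}u\le(mu)^q$, that is, to $m\le\sqrt{T/N}$. So one algorithm has regret $\tilde O(R_m^\star)$ for all $1\le m\le\sqrt{T/N}$.

Conversely, fix $N$ and let $m\asymp T^\gamma$ with $1/2<\gamma<1$. On the class of Theorem 3, any learner with $r(1)=\tilde O(R_1^\star)$ has $r(m)$ polynomially larger than $R^\star_m$.

**Remark 5 (Convex and Lipschitz bandits).** Convex losses on a convex body contain one affine bump of height $1/8$. Hence $r(0)\,r(m)\gtrsim mT$ unless $r(m)$ is linear in $T$.

The $1$-Lipschitz losses on $[0,1]^d$ contain $\lfloor1/(2\Delta_0)\rfloor^d$ disjoint tents of height $\Delta_0$. Optimizing over $\Delta_0$ gives $r(m)\gtrsim T\min\{1,(m/r(0))^{1/(d+1)}\}$.

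In fixed dimension, both bounds match the last term of Theorem 1 up to logarithmic factors.

**Remark 6 (Keeping the memoryless rate).** With $B=V(T)$, the regret is $\tilde O(V(T))$ when $m=0$, and it is $\tilde O(R_m^\star)$ for $1\le m\le(T/N)^{q/2}$. For convex bandits in fixed dimension, a single algorithm therefore has regret $\tilde O(\sqrt T)$ against oblivious adversaries and $\tilde O(m^{1/3}T^{2/3})$ for $1\le m\le T^{1/4}$.

**Remark 7 (Unknown mixing time).** Let the actions be $K$ policies in a time-varying partially observed system as in Remark 1. With $B=R_1^\star$, LEDGER has regret $\tilde O((K\tau)^{1/3}T^{2/3})$ for all $\tau\le\sqrt{T/K}$. It needs neither resets nor knowledge of $\tau$.

## 6 Proof outline for Theorem 1

Fix a comparator $x^*$ and a phase in which $J$ is defined, and condition on the history before the phase. Write $\varepsilon_j:=(NL_j/M)^\alpha$, so that $\varepsilon_j\ge L_j/M\ge1/T$. The proof has four steps.

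1. Establish the basic properties of the slots and weights.
2. Show that the reports have low regret.
3. Show that the deficit stays small once $M\ge R_m^\star$.
4. Sum over the phases.

**Step 1. Slots and weights.**

**Lemma 1.** Let $v$ be the level-$j$ slot with index $b$.

1. $L_j/2\le|v|\le3L_j/2$.
2. Let $j,b\ge1$, condition on the offsets below level $j$, and fix numbers $a_t\in[0,1]$. Then $\sum_{t\in v}(1-\omega_t^j)a_t$ is a function of $U_{j,b}$ alone, and its mean lies in $[0,2^{-\Lambda}L_j]$.
3. Every report satisfies $|y_v|\le3|v|$.
4. Condition on all offsets and fix a type of unit. Let $W_v=1/w$ if a unit of that type is handed $v$ with the number $w$, and let $W_v=0$ if there is no such visit. Then $\mathbb EW_v\le1$.

We complete the last level-$J$ slot with virtual rounds. The phase then has at most $2T$ rounds, and at most $4T/L_j$ slots of level $j$. Part 1 also shows that a worker's selection probabilities sum to at most $1$.

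**Step 2. Regret of the reports.** In the next two lemmas, sums run over the active visits of one unit. Expectations are conditional on all offsets and on the past at the end of that unit's last idle visit.

**Lemma 2 (Routers).** Every level-$j$ router satisfies

$$\mathbb E\sum(z-z^0)\le\Lambda M\qquad\text{and}\qquad\mathbb E\sum(z-z^1-g_j)\le\Lambda M .$$

Call a level $i\in\{1,\dots,J\}$ *good* if $L_{i-1}\ge2m$. Given a good level $i$, define

$$\Gamma_v:=\sum_{t\in v}\omega^i_t\,\ell_t(x^*)\ge0$$

for every slot $v$ of level at least $i$.

**Lemma 3 (Workers).** Every worker at a good level $i$ satisfies

$$\mathbb E\sum\big(\theta(y_v-\Gamma_v)-14L_i\varepsilon_i\big)\le\Lambda M.$$

The idle visits of a unit cancel its term $\Lambda M$, however large the importance weight $2^k$ that multiplies it. The bounds therefore telescope through the levels.

**Lemma 4 (Reported regret).** If $i$ is good, then

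$$\mathbb E\sum_{v\text{ of level }J}(y_v-\Gamma_v)\le4112\,T\varepsilon_i.$$

**Step 3. The deficit.** Idle visits add to the deficit, but only $O(\Lambda^2)$ units are likely to be used. By Lemma 1(2), the report of an active worker falls short of its true loss by at most about $m$ in expectation. This is where the parity of the units matters: it makes the decision to use a slot independent of that slot's offset.

**Lemma 5 (Deficit).** If $M\ge R_m^\star$, the stopping test fires with probability at most $1/T$.

**Step 4. Summing over phases.** For a good level $i$, the regret of the phase is

$$\sum_t\big(X_t-\ell_t(x^*)\big)=\text{deficit}+\sum_{v\text{ of level }J}(y_v-\Gamma_v)+\sum_t(\omega^i_t-1)\ell_t(x^*).\tag{4}$$

The stopping test bounds the first term, Lemma 4 bounds the second, and Lemma 1(2) bounds the third. Taking the lowest good level gives

$$\mathbb E[\text{regret of the phase}]=O\big(\Lambda^3M+\Lambda^2T(mN/M)^\alpha\big).\tag{5}$$

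By Lemma 5, the doubling stops with high probability once $M\ge R_m^\star$. Summing (5) over the phases proves Theorem 1. Appendix G gives the details.

## 7 Conclusions

A no-regret algorithm for a memoryless problem can be used in an environment of unknown memory, with only a logarithmic loss over tuned batching, as long as the memory is at most $\sqrt{T/N}$. Theorems 1 and 3 give the full trade-off outside this range.

The optimality is that of a general reduction. Particular problems may admit better bounds, and we do not determine the dependence on the dimension in convex bandits. We have not optimized the constants or the logarithmic factors.

## A Pseudocode

```
LEDGER(B):
  for M = B, 2B, 4B, ... until the horizon:
      compute the parameters of Section 4
      if J is undefined: play arbitrarily until the horizon
      draw the offsets; reset all units; deficit = 0
      for each level-J slot v, in order, until the horizon:
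          y = Reach(v, 1)
          deficit += (loss incurred in v) - y
          if deficit > 120 Λ^3 M: start the next phase

Reach(v, w):                       # v has level j and index b
  if j = 1: return Work(v, w)
  take the router (j, b mod 2, ceil(log2(1/w)))
  if this is one of its first A_j visits:
      play a fixed action on v; return -|v|
  π = F'(s); draw ξ ~ Bernoulli(π)
  if ξ = 1: y = Work(v, wπ)
  else:     y = sum of Reach(u, w(1-π)) over the children u of v
  update s by (3); return y

Work(v, w):
  take the worker (j, b mod 2, ceil(log2(1/w)))
  if this is one of its first A_j visits:
      play a fixed action on v; return -|v|
  draw x from its copy of the base algorithm; play x on v
  select at most one round t, with probability θ ω_t / (3 L_j)
  if a non-virtual t is selected: feed (x, X_t, O_t) to the copy
  if the copy has been fed n_j times: restart it
  return the report (2)
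```

## B Proof of Lemma 1: Slots and weights

**Part 1.** By induction on $j$,

$$0\le t_j(b)-bL_j\le\Lambda(L_0+\dots+L_{j-1})\le\frac{\Lambda L_j}{\kappa-1}\le\frac{L_j}2 .$$

Applying this to $b$ and $b+1$ gives the claim.

**Part 2.** Write $U=U_{j,b}$. Let $a(u)$ be the sum of $a_t$ over the level-$(j-1)$ slot with index $\kappa b+u$. Since $\kappa>\Lambda$, every such slot with $U\le u\le\Lambda$ is a child of $v$. By (1),

$$\sum_{t\in v}(1-\omega_t^j)a_t=\sum_{u=0}^\Lambda\big(\mathbf 1\{U=u\}-\mathbf 1\{U<u\}\big)a(u).$$

For $1\le u\le\Lambda$, we have $\mathbb P(U=u)=\mathbb P(U<u)=2^{u-1-\Lambda}$. The mean is therefore $2^{-\Lambda}a(0)$, and $0\le a(0)\le3L_{j-1}/2\le L_j$.

**Part 3.** An idle report equals $-|v|$. The report (2) lies in $[0,3|v|]$, because $h_j\le L_j/50\le|v|$. The bound is preserved by summing over children.

**Part 4.** A level-$J$ slot has weight $1$. At an active visit to a router, both $\xi/\pi$ and $(1-\xi)/(1-\pi)$ have conditional mean $1$. An idle visit hands nothing on. The claim follows by induction downward from level $J$. ∎

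## C Proof of Lemma 2: Analysis of the routers

The function $F$ is twice continuously differentiable, with $F(0)=0$ and

$$F''(s)=\frac1{2(1+|s|)^2},\qquad \mu:=\min\{\pi,1-\pi\}=\frac1{2(1+|s|)}.$$

Put $Y:=5L_j$. Then $|z|\le Y$ by Lemma 1. Also $Y/M\le1/20$ and $g_j=20Y^2/M\le Y$.

Let $\delta$ be the increment of $s$ in (3). We have

$$|\delta|\le\frac YM\Big(\frac1\mu+1\Big)\le\frac{1+|s|}2.$$

Hence $F''\le2/(1+|s|)^2$ between $s$ and $s+\delta$, and Taylor's theorem gives

$$F(s+\delta)\le F(s)+\pi\delta+4\mu^2\delta^2 .$$

Let $\mathbb E'$ denote expectation given the past just before $\xi$ is drawn. Then

$$\mathbb E'\delta^2\le\frac{2Y^2}{M^2}\Big(\frac1{\pi(1-\pi)}+1\Big)\le\frac{5Y^2}{\mu M^2},$$

so $4\mu^2\,\mathbb E'\delta^2\le\pi g_j/M$.

Since $z=\pi z^1+(1-\pi)z^0$, we have $z-z^0=-\pi(M\delta+g_j)$. Combining these facts,

$$\mathbb E'[z-z^0]\le-M\,\mathbb E'[F(s+\delta)-F(s)].$$

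Let $s_{\rm end}$ be the final value of $s$. Summing over the active visits gives

$$\mathbb E\sum(z-z^0)\le-M\,\mathbb EF(s_{\rm end}).$$

Since $z-z^1-g_j=(z-z^0)+M\delta$, we also get

$$\mathbb E\sum(z-z^1-g_j)\le M\,\mathbb E[s_{\rm end}-F(s_{\rm end})].$$

Both $-F(s)$ and $s-F(s)$ are at most $\frac12\ln(1+|s|)$. There are at most $4T/L_j\le T$ visits, and each has $\mathbb E'|\delta|\le3Y/M\le1$. Thus $\mathbb E|s_{\rm end}|\le T$. By Jensen's inequality, both right-hand sides are at most $\frac M2\ln(1+T)\le\Lambda M$. ∎

## D Proof of Lemma 3: Analysis of the workers

Write $L=L_i$, $n=n_i$ and $\varepsilon=\varepsilon_i$. The first child of a level-$i$ slot has length at least $L_{i-1}/2\ge m$. Therefore Definition 1, applied at the start of the slot, covers every non-virtual round with $\omega_t^i>0$.

The law of the selected round depends only on $\theta$ and the offsets. We may thus regard it as drawn at the start of the visit, before $x_v$ and independently of it. Let $\rho_v:=\ell_t(x_v)-\ell_t(x^*)$ if round $t$ is fed to the copy, and let $\rho_v:=0$ if no round is fed. Given the past at the start of an active visit,

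$$\begin{aligned}\mathbb E[\theta(y_v-\Gamma_v)]&\le\theta\sum_{t\in v}\omega_t^i\,\mathbb E[\ell_t(x_v)-\ell_t(x^*)]+3LT^{-2}+h_i\\&\le3L\,\mathbb E[\rho_v]+5L\varepsilon.\end{aligned}\tag{6}$$

Now consider one run of $\mathcal A_n$, conditional on the past when it begins. At each step of this run:

1. a round $t$, and hence an element $e_t\in\mathcal E$, is determined;
2. an action $x_v$ is drawn from the current distribution of $\mathcal A_n$;
3. the outcome has a conditional law within $T^{-2}$ of $e_t(x_v)$.

Couple each outcome maximally with an exact draw from $e_t(x_v)$. The exact draws define a play of the memoryless game. Its adversary simulates the rest of the system, and stops after the first disagreement or when the run or the phase ends. This adversary can also simulate the visits on which nothing is fed, because the copy's distribution is determined by the steps already played.

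A disagreement occurs with probability at most $nT^{-2}$ and costs at most $n$. Since $n\le T$, Assumption 2 shows that the expected sum of $\rho_v$ over the run is at most

$$V(n)+1\le\frac{2M}L+1\le\frac{3M}L.$$

If the worker has $\nu$ active visits, at most $1+\nu/n$ runs begin. The definition of $n$ gives $M/n\le L\varepsilon$. Summing (6),

$$\mathbb E\sum\theta(y_v-\Gamma_v)\le9M\Big(1+\frac{\mathbb E\nu}n\Big)+5L\varepsilon\,\mathbb E\nu\le9M+14L\varepsilon\,\mathbb E\nu .$$

Since $\Lambda\ge9$, the lemma follows. ∎

## E Proof of Lemma 4: Regret of the reports

Condition on all offsets, so that every $\Gamma_v$ is deterministic. For $i\le j\le J$, define

$$S_j:=\mathbb E\sum_{\text{reached }v\text{ of level }j}\frac{y_v-\Gamma_v}{w},\qquad S:=\mathbb E\sum_{\text{visits to level-}i\text{ workers}}\frac{y_v-\Gamma_v}{w},$$

where $w$ is the number handed over in the visit concerned. By Lemma 1(3) and 1(4), all sums in this proof are absolutely integrable. Our goal is to bound $S_J$.

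We use two facts. First, $1/w=2^k\theta$, and $k$ is the same in all visits to a given unit. Second, an idle visit at level $j\ge i$ has $\theta(y_v-\Gamma_v)\le-L_j/4$. By the choice of $A_j$, every unit at such a level satisfies

$$\sum_{\text{idle visits}}\theta(y_v-\Gamma_v)+\Lambda M\cdot\mathbf 1\{\text{all }A_j\text{ idle visits take place}\}\le0.\tag{7}$$

**Levels $j>i$.** The children of $v$ are reached exactly when the router's visit is active and $\xi=0$. In that case both $y$ and $\Gamma$ add up over the children. Hence

$$S_{j-1}=\mathbb E\sum_{\text{active}}\frac{(1-\xi)(y_v-\Gamma_v)}{w(1-\pi)}=\mathbb E\sum_{\text{active}}2^k(z^0-\theta\Gamma_v),$$

where the sums are over active visits to level-$j$ routers. The second equality holds because $(1-\xi)/(1-\pi)$ has conditional mean $1$. By Lemma 2 and (7),

$$S_j-S_{j-1}=\sum_{\text{level-}j\text{ routers}}2^k\,\mathbb E\Big[\sum_{\text{idle}}\theta(y_v-\Gamma_v)+\sum_{\text{active}}(z-z^0)\Big]\le0 .$$

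Thus $S_J\le S_i$.

**Level $i$.** We have $2^k\le2/w$. By Lemma 1(4), the expected sum of $2^k$ over all visits to level-$i$ units of one type is at most $8T/L_i$.

If $i=1$, then $S_i=S$. If $i\ge2$, the previous computation with $z^1$ in place of $z^0$ gives

$$S_i-S\le g_i\cdot\frac{8T}{L_i}\le4000\,T\varepsilon_i.$$

Finally, Lemma 3 and (7) give

$$S\le14L_i\varepsilon_i\cdot\frac{8T}{L_i}=112\,T\varepsilon_i.$$

Adding the bounds completes the proof. ∎

## F Proof of Lemma 5: Analysis of the deficit

Let the phase run forever, without the stopping test. It suffices to bound the deficit at the end of each level-$J$ slot contained in the first $2T$ rounds.

Call a slot *working* if it is handled by an active worker. The rounds up to the end of a level-$J$ slot are partitioned into slots of idle visits and working slots. The deficit is the sum of $\sum_{t\in v}X_t-y_v$ over these slots.

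**Idle visits.** Given the offsets, there are at most $2\sum_j4T/L_j\le T$ pairs of a slot in the first $2T$ rounds and a type of unit. By Lemma 1(4) and Markov's inequality, the probability that one of the corresponding visits has $w\le2^{-2\Lambda}$ is at most $T2^{-2\Lambda}\le1/(2T)$.

Outside this event, at most $4J(2\Lambda+1)\le9\Lambda^2$ units are used. The idle visits of one unit contribute at most $3L_jA_j\le13\Lambda M$. All idle visits together contribute at most $117\Lambda^3M$.

**One working slot.** The first level-$J$ slot is idle, so every working slot has index $b\ge1$. Fix a level $j$. Let $\chi_b$ be the indicator that the level-$j$ slot $v$ with index $b$ is working, and let

$$G_b:=\sum_{t\in v}(1-\omega_t^j)X_t.$$

If $\chi_b=1$, the slot contributes $G_b-h_j$ to the deficit.

Generate the learner's other random choices from independent seeds, one for each level and slot index. Let $\mathcal H_b$ be the $\sigma$-field generated by:

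- all seeds, and all offsets at levels other than $j$;
- the offsets $U_{j,b'}$ with $b'\le b-1$;
- the outcomes up to round $t_j(b-1)$.

We claim that $U_{j,b}$ is independent of $\mathcal H_b$. A unit changes its state only at the end of a slot, and the change depends only on slot boundaries up to that time. So the actions up to round $t_j(b-1)$ are functions of the earlier outcomes and of the seeds and offsets listed above. This proves the claim.

We also claim that $\chi_b$ is $\mathcal H_b$-measurable, and so is the action $x_v$ when $\chi_b=1$. They are determined by the seeds and by the states of the units that handle $v$ and its ancestors. Consider $v$ or one of its ancestors, with level $j'\ge j$ and index $b'$. By parity, a unit that handles this slot either has never been visited or was last visited on a slot with index at most $b'-2$. In the latter case, the level-$j'$ slot with index $b'-1$ contains a level-$j$ slot with index at most $b-1$. So the last visit ended by round $t_j(b-1)$, and the claim follows.

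On the event $\{\chi_b=1\}$, condition further on all offsets and on the outcomes before $v$. We have $|1-\omega_t^j|\le1$, and Definition 1 applies to all but the first $m$ rounds of $v$. So the conditional mean of $G_b$ is at most

$$\sum_{t\in v}(1-\omega_t^j)\ell_t(x_v)+m+\tfrac32L_jT^{-2}.$$

By the two claims, we may apply Lemma 1(2) with $a_t=\ell_t(x_v)$, conditionally on $\mathcal H_b$. On $\{\chi_b=1\}$ this gives

$$\mathbb E[G_b\mid\mathcal H_b]\le m+\tfrac32L_jT^{-2}+2^{-\Lambda}L_j\le m+L_j/T=:\mu_j.$$

**All working slots.** We have $|G_b|\le3L_j/2$ and $h_j\ge9L_j^2/(8M)$. Hoeffding's lemma yields

$$\mathbb E\Big[\exp\Big(\frac{\chi_b(G_b-\mu_j-h_j)}M\Big)\,\Big|\,\mathcal H_b\Big]\le1 .$$

The variable $\chi_bG_b$ is $\mathcal H_{b+2}$-measurable. Along the indices $b$ of one parity, the products of these exponentials therefore form a nonnegative supermartingale. By Ville's inequality, with probability at least $1-e^{-2\Lambda}$, all partial sums of $\chi_b(G_b-\mu_j-h_j)$ along that parity are at most $2\Lambda M$. A union bound over the levels and parities has failure probability at most $2\Lambda e^{-2\Lambda}\le1/(2T)$.

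It remains to add up the terms $\mu_j$. The condition $M\ge R_m^\star$ is equivalent to $mT/D\le M$. Working slots are disjoint, so the first $2T$ rounds contain at most $4T/L_1\le T/D$ of them. Their values of $L_j$ sum to at most $4T$. The terms $\mu_j$ thus sum to at most $M+4\le2M$.

With probability at least $1-1/T$, the deficit is at most

$$117\Lambda^3M+4\Lambda^2M+2M\le120\Lambda^3M$$

at every test. ∎

## G Proof of Theorem 1

If $mN\ge T$, then $R_m^\star\ge T$ and there is nothing to prove. Assume that $mN<T$. We first prove (5) for every phase.

**Case 1: $J$ is undefined.** Then $\kappa(M/T)^{1/\alpha}\ge NL_1/M>1/100$. Since $\alpha\le1$, this gives $T\le100\kappa M$. The regret is at most $T$, so (5) holds.

**Case 2: no level is good.** Then $L_{J-1}<2m$. By the maximality of $J$,

$$M/100<NL_{J+1}<2\kappa^2mN.$$

Hence $T\le200\kappa^2T(mN/M)^\alpha$, and (5) holds again.

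**Case 3: $i$ is the lowest good level.** If $i=1$, then $T\varepsilon_i\le\kappa T(ND/M)^\alpha=\kappa M$. If $i>1$, then $L_i<2\kappa^2m$. In both cases,

$$T\varepsilon_i\le\kappa M+2\kappa^2T(mN/M)^\alpha.\tag{8}$$

We bound the three terms in (4). One level-$J$ slot increases the deficit by at most $4|v|\le6L_J\le M$. So the final deficit is at most $121\Lambda^3M$. The second term has expectation at most $4112\,T\varepsilon_i$ by Lemma 4.

For the third term, let $Z_b$ be the sum of $(\omega_t^i-1)\ell_t(x^*)$ over the level-$i$ slot with index $b$. Then $|Z_b|\le3L_i/2$, and $Z_b=0$ when $bL_i\ge T$. By Lemma 1(2), given the offsets below level $i$, the variables $Z_b$ with $b\ge1$ are independent and have nonpositive means. The phase ends at a level-$i$ boundary, so the third term is a partial sum of the $Z_b$. Doob's $L^2$ maximal inequality, applied to the centered variables, bounds its expectation by

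$$\tfrac32L_i+3\sqrt{L_iT}\le3M+\tfrac32\,L_iT/M\le3M+\tfrac32\,T\varepsilon_i.$$

Together with (8), these bounds prove (5).

**Summation.** Let $r^*$ be the least $r\ge0$ with $2^rB\ge R_m^\star$. Since $B\ge1$ and $R_m^\star\le T$, we have $r^*+1\le\Lambda$. The budgets of the phases $0,\dots,r^*$ sum to at most $2B+4R_m^\star$, and each is at least $B$. By (5), these phases have total expected regret

$$O\big(\Lambda^3(B+R_m^\star)+\Lambda^3T(mN/B)^\alpha\big).$$

By Lemma 5, a later phase starts with probability at most $1/T$. Later phases therefore contribute at most $1$. Taking the supremum over $x^*$ completes the proof. ∎

## H Proof of Theorem 2

Note that $r(m)\ge r(0)>0$. Positivity holds because the first action cannot be optimal for both of the losses $\frac12\pm\Delta_0\phi_1$, and all later losses may be constant. Put

$$b:=\lceil m/2\rceil,\qquad\Delta:=\min\Big\{\Delta_0,\frac{Kb}{(64\pi)^2r(0)}\Big\},\qquad a:=\frac{4r(0)}{\Delta K}.$$

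In this appendix, $\pi$ is the usual constant. We show that $r(m)\ge\Delta T/16$, which implies the theorem. If $a>T/4$, then $r(0)>\Delta T/16$ and we are done. Assume that $a\le T/4$.

**The environments.** Split the rounds into consecutive blocks of length $b$. Let $\eta_1,\eta_2,\dots$ be independent with density

$$\psi(y):=8\cos^2\!\big(4\pi(y-\tfrac38)\big)\,\mathbf 1\{\tfrac14\le y\le\tfrac12\}.$$

For $t$ in block $k$, environment $0$ has loss

$$\eta_k+\Delta\Phi(x_t).$$

Environment $i\in\{1,\dots,K\}$ has loss

$$\eta_k+\Delta\Phi(x_t)-s_k,\qquad s_1:=0,\qquad s_k:=\frac{2\Delta}b\sum_{u\in\text{block }k-1}\phi_i(x_u).$$

For each realization of $\eta$, all losses lie in $[0,1]$ and all $\ell_t$ lie in $\mathcal L$. Environment $0$ is memoryless. The others have memory at most $2b-1\le m$. Write $\mathbb P_i$ for the law under environment $i$, averaged over $\eta$, and put $N_i:=\sum_t\phi_i(x_t)$.

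The regret in environment $0$ is $\Delta\sum_i\mathbb E_0N_i\le r(0)$. By Markov's inequality, some $i$ satisfies $\mathbb P_0(N_i\le a)\ge3/4$. Fix this $i$.

**Change of measure.** Let $\mathbb P_i'$ be the law obtained by replacing $s_k$ with $0$ whenever the sum of $\phi_i(x_u)$ over the first $k-1$ blocks exceeds $a$. The event $\{N_i\le a\}$ has the same probability under $\mathbb P_i$ and $\mathbb P_i'$. Under $\mathbb P'_i$, on every path,

$$\sum_ks_k^2\le2\Delta\sum_ks_k\le\frac{4\Delta^2a}b.$$

Fix the learner's internal randomness. Its actions are then functions of the values $y_k=\eta_k-s_k$, and $s_k$ is a function of $y_1,\dots,y_{k-1}$. These values have joint density $\prod_k\psi(y_k)$ under $\mathbb P_0$, where $y_k=\eta_k$, and $\prod_k\psi(y_k+s_k)$ under $\mathbb P_i'$.

Since $\|(\sqrt\psi)'\|_2^2=16\pi^2$, we have

$$\int\sqrt{\psi(y)\psi(y+s)}\,dy\ge1-8\pi^2s^2.$$

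Integrating out the coordinates from last to first, and using the pathwise bound on $\sum_ks_k^2$, the Hellinger affinity of the two joint laws is at least $1-32\pi^2\Delta^2a/b$. Two laws with affinity $A$ are within total variation distance $\sqrt{2(1-A)}$. Here this distance is at most

$$8\pi\Delta\sqrt{a/b}=16\pi\sqrt{\frac{\Delta\,r(0)}{Kb}}\le\frac14 .$$

Hence $\mathbb P_i(N_i\le a)\ge1/2$, and so $\mathbb E_iN_i\le5T/8$.

**The regret.** In environment $i$, the learner's total loss is at least $\sum_t\eta_{k(t)}-\Delta N_i$, where $k(t)$ is the block of $t$. A fixed action with $\phi_i=1$ has total loss $\sum_t\eta_{k(t)}-\Delta(T-2b)$. Since $b\le T/8$,

$$r(m)\ge\Delta\,(T-2b-\mathbb E_iN_i)\ge\Delta T/8 .\qquad∎$$

## I Proof of Theorem 3

Let $\beta:=(2q-1)/(1-q)\ge0$, so that

$$1+\beta=\frac1\alpha,\qquad2+\beta=\frac1{1-q},\qquad3+\beta=\frac{2-q}{1-q}.$$

Let $\mathcal X=\{0,1,2,\dots\}$. Let $\mathcal L$ consist of all $\ell:\mathcal X\to[0,1]$ such that

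$$x\le N\,|\ell(x)-\ell(0)|^{-\beta}\qquad\text{whenever }\ell(x)\ne\ell(0).$$

For $\Delta\in(0,1]$, put $K(\Delta):=\lfloor N\Delta^{-\beta}\rfloor$. The indicators of the actions $1,\dots,K(\Delta)$ are bumps of height $\Delta$. Every action $x>K(\Delta)$ satisfies $|\ell(x)-\ell(0)|\le\Delta$.

**The base algorithm.** For $n\le N$, the trivial bound $n\le V(n)$ suffices. For $n>N$, take $\Delta=(N/n)^{1-q}$ and run the algorithm of [4] on the actions $0,\dots,K(\Delta)$. Its regret is

$$O\big(\sqrt{K(\Delta)\,n}\big)+n\Delta=O(n\Delta)=O(V(n)).$$

For the lower bound, we treat the three terms separately.

**The first term.** We have $r(m)\ge r(0)=B$.

**The third term.** Let $\Delta_0:=\frac18\min\{1,(mN/B)^\alpha\}$. Then $mN/B\ge\Delta_0^{1+\beta}$, so $mK(\Delta_0)/B\ge\Delta_0/2$. Theorem 2 gives

$$r(m)\gtrsim\min\{T,\ T(mN/B)^\alpha\}.$$

Theorem 2 with $K=1$, $\Delta_0=1/8$ and $r(0)\le T$ also gives

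$$r(m)\gtrsim m.\tag{9}$$

**The second term.** Let

$$n:=\lfloor T/m\rfloor\ge8N,\qquad\Delta:=(N/n)^{1/(3+\beta)},\qquad K:=K(\Delta).$$

Then $K\ge2$ and $n\Delta^3/2\le K\le n\Delta^3\le n$.

Take the loss vectors $\lambda_1,\dots,\lambda_n$ of Lemma 6 on the actions $0,\dots,K-1$, and treat every other action as a copy of action $0$. The coordinates of each vector differ by at most $(K/n)^{1/3}\le\Delta$. Hence $\lambda_k/2\in\mathcal L$. Set $\lambda_{n+1}:=0$.

Call round $t$ *settled* if the actions in rounds $\max\{1,t-m\},\dots,t$ are all equal. Let the loss in round $t$ be $\frac12\lambda_{\lceil t/m\rceil}(x_t)$ if $t$ is settled, and $1$ otherwise. This adversary is $m$-memory-bounded.

All settled rounds in a block of $m$ rounds have the same action. Define a player for the $n$-round bandit game as follows. At step $k$, it plays the action of the settled rounds in block $k$, or repeats its previous action if the block has none. Round $1$ is settled, so this is well defined. The player can simulate the learner from bandit feedback, since every unsettled round returns the loss $1$.

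Between two consecutive settled rounds with different actions there are at least $m$ unsettled rounds. Each unsettled round costs at least $1/2$ more than a settled one. So, if the player's actions are $a_1,\dots,a_n$ and it switches $\sigma$ times, the learner's loss is at least

$$\frac m2\Big(\sum_{k=1}^n\lambda_k(a_k)+\sigma\Big).$$

The best fixed action has loss $\frac m2\min_x\sum_k\lambda_k(x)$. By Lemma 6,

$$r(m)\ge\frac m2\Big(\frac{c_0K^{1/3}n^{2/3}}{\log n}-1\Big).$$

We have $K^{1/3}n^{2/3}\ge n\Delta/2$, $mn\ge T/2$ and $T\Delta\ge R_m^\star$. Together with (9), this gives $r(m)\gtrsim R_m^\star/\log T$.

Taking the largest of the three lower bounds proves the theorem. ∎

## J Technical lemma

**Lemma 6 (Dekel, Ding, Koren and Peres [11], main lower bound and its construction).** There is an absolute constant $c_0>0$ with the following property. Let $K\ge2$ and $n\ge\max\{K,6\}$. There is a random sequence $\lambda_1,\dots,\lambda_n\in[0,1]^K$, drawn in advance, such that:

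- in each vector, any two coordinates differ by at most $(K/n)^{1/3}$;
- every player with bandit feedback, whose actions are $a_1,\dots,a_n$ and who switches actions $\sigma$ times, satisfies

$$\mathbb E\Big[\sum_{k=1}^n\lambda_k(a_k)+\sigma+1-\min_x\sum_{k=1}^n\lambda_k(x)\Big]\ge\frac{c_0K^{1/3}n^{2/3}}{\log n}.$$
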